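\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{quest}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Hom}{Hom}

\title{On the Gap Between Separation and Universality\\ in Shallow Invariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
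\maketitle

\begin{abstract}
Two invariant architectures can separate the same pairs of inputs and still approximate different functions, as Pacini, Santin, Lepri and Trivedi showed for shallow networks. We ask how many inputs must be examined together before such a difference becomes visible. Let $\kappa(n,k)$ be the size of the smallest labelled dataset of $n$-element multisets that shallow permutation-invariant networks of tensor order $k$ cannot fit at any width. We show that $\kappa(n,k)=k+2$ for $k\le n/2-1$, and that
\[
\kappa(n,\lfloor\alpha n\rfloor)=\Theta\big(n^{2\lceil\alpha/(1-\alpha)\rceil-1}\big)\qquad\text{for every fixed }\alpha\in(0,1).
\]
The exponent thus runs through the odd integers, with jumps at $\alpha=\frac12,\frac23,\frac34,\dots$. We also find the asymptotics of $\log\kappa$ when $n-k$ is unbounded and sublinear. At order $n-2$, the networks fit every dataset with fewer than $2^{n-1}$ inputs and are still not universal. Exponential size is the limit: a single dataset with fewer than $(27/4)^n$ inputs tells apart all shallow universality classes with full equivariant layers. The main tool is a lower bound on the number of terms of a polynomial that vanishes to high order on a subvariety of a torus. Finally, for any finite group and full layers, we prove that every shallow invariant class that is universal up to separation comes from a normal subgroup.
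\end{abstract}

\section{Introduction}

Equivariant networks build the symmetry of a task into their layers, and a basic question is what they lose by doing so. There are two standard ways to measure this. \emph{Separation} records which pairs of inputs an architecture can tell apart. \emph{Universality} concerns which functions it can approximate. The first notion looks at two inputs at a time, and the second looks at all of them together. When the network ends in a multilayer perceptron, the first determines the second~\cite{chen,deep}.

Pacini, Santin, Lepri and Trivedi~\cite{source} showed that this breaks down for networks with one hidden layer. For example, shallow PointNets separate all multisets of $n\ge3$ reals but cannot approximate $x_1\cdots x_n$. Their result leaves the size of the discrepancy open, and in this example it is small. For $n\ge4$, every shallow PointNet $f$ satisfies
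\begin{equation}\label{eq:three}
f(0,0,2,2,1,\dots,1)-2f(0,1,1,2,1,\dots,1)+f(1,1,1,1,1,\dots,1)=0 .
\end{equation}
So a failure that no pair of inputs reveals is already visible on a triple. One might hope that a modest strengthening of separation, to triples or to polynomially many inputs, always captures approximation power.

We show that it does not, and we measure how many inputs are needed. Consider shallow permutation-invariant networks whose hidden features are tensors of order $k$, so that $k=1$ gives PointNets. Let $\kappa(n,k)$ be the least number of distinct multisets that can be labelled in a way no such network reproduces. Table~\ref{tab:main} shows how this number grows. The lower bounds hold for arbitrary real inputs in any feature dimension, and the upper bounds come from explicit datasets of small integers.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Tensor order & $\kappa(n,k)$\\
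\midrule
$1\le k\le n/2-1$ & $k+2$\\
$k=\lfloor\alpha n\rfloor$, \ $1/2<\alpha\le2/3$ & $\Theta(n^3)$\\
$k=\lfloor\alpha n\rfloor$, \ $2/3<\alpha\le3/4$ & $\Theta(n^5)$\\
$k=\lfloor\alpha n\rfloor$, \ $(p-1)/p<\alpha\le p/(p+1)$ & $\Theta(n^{2p-1})$\\
$n-k\to\infty$ and $n-k=o(n)$ & $(n-k)^{(2+o(1))\,n/(n-k)}$\\
$k=n-2$ & between $2^{n-1}$ and $(27/4)^n$\\
$k\ge n-1$ & $\infty$ (universal)\\
\bottomrule
\end{tabular}
\caption{Size of the smallest dataset that shallow networks of order $k$ cannot fit.}
\label{tab:main}
\end{table}

The jumps have a geometric cause. A dataset that cannot be fitted corresponds to a polynomial with one term per input. Once $k/n$ exceeds $(p-1)/p$, this polynomial must vanish to order $\Omega(n)$ on the $p$-th secant variety of a monomial curve. We prove that this forces $\Omega(n^{2p-1})$ terms, however many variables are used.

Our contributions are the following.
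\begin{itemize}
\item We prove the bounds of Table~\ref{tab:main} (Theorem~\ref{th:main}), using a general lower bound for sparse polynomials of high multiplicity (Theorem~\ref{th:sparse}).
\item We show that $2^{\Theta(n)}$ inputs are necessary and sufficient to compare shallow permutation-invariant architectures with full layers (Corollary~\ref{cor:answer}).
\item For any finite group, we show that a non-universal architecture with $\ell$ hidden neurons per channel fails on $2^\ell$ inputs, and that a convolutional network attains this up to a factor $\ell$ (Theorem~\ref{th:sufficient} and Proposition~\ref{prop:cnn}).
\item We prove that, for invariant networks with full layers, the normal-subgroup construction of~\cite{source} yields every separation-constrained universal class (Theorem~\ref{th:normal}).
\end{itemize}

\section{Related Work}

Shallow equivariant networks with a regular hidden representation are universal~\cite{yarotsky,ravanbakhsh}. With more depth, universality is known for high-order tensor networks~\cite{maron} and for set networks~\cite{zaheer,segol}. The work closest to ours is~\cite{source}, which describes shallow invariant universality classes by differential equations and exhibits distinct classes with equal separation power. Its sequel~\cite{deep} shows that a fully connected readout removes the discrepancy. More recently, Shayestehfar~\cite{graded} analysed a single equivariant layer degree by degree, and Syed, Nambiar and Siegel~\cite{syed} bounded the embedding dimension of Janossy pooling with a nonlinear readout. To our knowledge, the size of the datasets that witness non-universality at unbounded width has not been studied.

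Without symmetry, such datasets are classical. Density of sums of ridge functions is treated by Lin and Pinkus~\cite{linpinkus}, and failure of interpolation by Braess and Pinkus~\cite{braess}. In discrete tomography the obstructions are called switching components, or \emph{ghosts}, and are encoded by polynomials~\cite{hajdu}. Their minimum size is studied in~\cite{matousek,alpers}. We borrow the name, the encoding and the construction by iterated differences. In design theory, Frankl and Pach~\cite{frankl} proved that a nonzero null $k$-design contains at least $2^{k+1}$ sets. Our ghosts are null designs of multisets with a common sum, and their minimum size behaves quite differently.

Symmetric polynomials that vanish when many variables coincide are also well studied. Feigin, Jimbo, Miwa and Mukhin~\cite{fjmm} give a basis of this ideal. Our upper bounds use known elements of it: products of Hankel determinants~\cite{conca} and symmetrized products of differences, in the spirit of Li and Li~\cite{lili}. Our contribution is the lower bounds, since a basis does not control cancellation between its members. Haj\'os's lemma~\cite{hajos} says that a nonzero root of multiplicity $m$ requires $m+1$ terms, which accounts for the first row of Table~\ref{tab:main}. See~\cite{bihan} for multiplicity at a point in several variables. Draisma, Kahle and Wiersig~\cite{dkw} determine the shortest polynomials that vanish on matrices of bounded rank. Theorem~\ref{th:sparse} combines the two settings, since it concerns high multiplicity along a variety.

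The proof of that theorem uses a lemma on logarithmic differentials due to Ax and Rosenlicht~\cite{ax,rosenlicht}. Its last step parallels the use of nondegeneracy in Debarre's work on cotangent bundles of subvarieties of abelian varieties~\cite{debarre}. Our exponential lower bound uses the partial derivative method~\cite{nw} with leading monomials~\cite{kayal}.

\section{Preliminaries}

\subsection{Groups and Orbit Sums}

Throughout, $G$ is a finite group and $V=\R^X$ is the permutation representation of a finite $G$-set $X$, with its standard inner product. For a subgroup $H$, we write $V^H$ for the vectors fixed by $H$. The space $\cC(V)$ of continuous real functions carries the topology of uniform convergence on compact sets, and $\cC_G(V)$ is its subspace of invariant functions.

An \emph{exponential polynomial} is a finite linear combination of the functions $\xi\mapsto e^{\langle x,\xi\rangle}$, $x\in V$. These functions are linearly independent. The orbit sum
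\[
E(x,\xi)=\sum_{g\in G}e^{\langle gx,\xi\rangle}
\]
is invariant in each argument. As $x$ ranges over orbit representatives, the functions $E(x,\cdot)$ form a basis of the invariant exponential polynomials.

We write $D_v$ for the derivative in direction $v$. A polynomial \emph{vanishes to order $m$} at a point if all its partial derivatives of order less than $m$ vanish there.

\subsection{Shallow Invariant Networks}

We use the model of~\cite{source} with an unrestricted invariant affine readout. Fix a continuous non-polynomial activation $\sigma:\R\to\R$, applied coordinatewise.

\begin{definition}[Layer Spaces and Networks]
Let $Y$ be a nonempty finite $G$-set and let $\Lambda\subseteq\Hom_G(V,\R^Y)$ be a subspace. The associated \emph{layer space} is
\[
M=\{x\mapsto\phi x+b\mid\phi\in\Lambda,\ b\in(\R^Y)^G\}.
\]
It is \emph{full} if $\Lambda=\Hom_G(V,\R^Y)$. A \emph{shallow network} is a finite sum of maps $\psi\circ\sigma\circ\varphi$, where $\varphi\in M$ and $\psi:\R^Y\to\R$ is affine and invariant.
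\end{definition}

The weight vectors available to the neuron $y\in Y$ form the subspace $L_y=\{\phi^\top e_y\mid\phi\in\Lambda\}$. We call
\[
\cA(M)=\bigcup_{y\in Y}L_y
\]
the \emph{weight set} of $M$. It is $G$-stable because $L_{gy}=gL_y$. For a full layer space, $L_y=V^{G_y}$, where $G_y$ is the stabilizer of $y$.

\begin{example}[Set Networks of Order $k$]\label{ex:sets}
Let $G=S_n$ permute the entries of $V=(\R^d)^n$, and take the full layer space with $Y=[n]^k$. The stabilizer of $y$ permutes the indices that do not occur in $y$. Hence the weight set is
\[
\cA_k=\{\xi\in(\R^d)^n\mid\text{at least $n-k$ of the entries $\xi_1,\dots,\xi_n$ are equal}\}.
\]
The case $k=1$ is the sum-pooling PointNet.
\end{example}

\begin{example}[Convolutional Networks]\label{ex:cnn}
Let $G=\Z_n$ act on $V=\R^n$ by cyclic shifts, and let $C^k$ be the layer space of circular convolutions with filter width $k$. Here $Y=\Z_n$, and the spaces $L_y$ are the spans of $k$ cyclically consecutive basis vectors.
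\end{example}

\section{Separation Beyond Pairs}

\textbf{Universality Classes.}
The \emph{universality class} $\cU(M)$ is the closure in $\cC(V)$ of the set of shallow networks. It is a linear space that contains the constants. For a full layer space we write $\cU(Y)$, and in Example~\ref{ex:sets} we write $\cU_k$. The class is \emph{universal} if it equals $\cC_G(V)$. It is \emph{separation-constrained universal} if it contains every continuous function that agrees on all pairs of inputs on which the whole class agrees.

\medskip\noindent\textbf{Datasets and Ghosts.}
Call two classes \emph{$N$-equivalent} if they have the same restriction to every set of at most $N$ inputs. The restriction of a class to a pair is either $\R^2$ or the diagonal. So $2$-equivalence means equal separation power. The next definition describes where a class first differs from $\cC_G(V)$.

\begin{definition}[Ghosts]
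A \emph{dataset} is a nonempty finite set $S\subset V$ of inputs from distinct orbits. A class $\cU$ \emph{fits} $S$ if $\cU|_S=\R^S$. A \emph{ghost} of $\cU$ is a dataset $S$ with nonzero real weights $(c_x)_{x\in S}$ such that
\[
\sum_{x\in S}c_xf(x)=0\qquad\text{for all }f\in\cU .
\]
We write $\kappa(\cU)$ for the least size of a ghost, with $\kappa(\cU)=\infty$ if there is none. We put $\kappa(n,k)=\kappa(\cU_k)$.
\end{definition}

By linear algebra, $\kappa(\cU)$ is the least size of a dataset that $\cU$ does not fit. On smaller datasets every labelling is attained exactly by a network of finite width, because subspaces of $\R^S$ are closed. On a ghost, the labels $\operatorname{sign}(c_x)$ defeat every network: some input has $c_xf(x)\le0$, and hence error at least $1$.

Question~10 of~\cite{source} asks whether $2$-equivalent classes must be equal, and Proposition~16 of that paper shows that they need not be. We study the quantitative form of this question.

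\begin{quest}\label{q:main}
How large can $\kappa(\cU)$ be for a class that is not universal? How large must $N$ be for $N$-equivalent classes to be equal?
\end{quest}

\section{Main Results}

We first describe ghosts (Section~\ref{sec:char}), then give dataset sizes that always suffice (Section~\ref{sec:suff}), and then turn to lower bounds (Section~\ref{sec:lower}). The examples of Section~\ref{sec:examples} are verified where they appear. All other proofs are in the Appendix.

\subsection{Characterization of Ghosts}\label{sec:char}

The \emph{transform} of a weighted dataset $(S,c)$ is $\Phi(\xi)=\sum_{x\in S}c_xE(x,\xi)$. Every nonzero invariant exponential polynomial is such a transform. The following statement is a counterpart of~\cite[Theorem~13]{source}, with point evaluations in place of derivatives.

\begin{prop}\label{prop:char}
Let $M$ be a layer space with weight set $\cA$.
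\begin{enumerate}
\item[(i)] $\cU(M)$ is the closed span of the functions $E(\cdot,\xi)$ with $\xi\in\cA$.
\item[(ii)] A dataset with nonzero weights is a ghost if and only if its transform vanishes on $\cA$.
\item[(iii)] For each $\eta\notin\cA$, some ghost has a transform with $\Phi\ge0$ and $\Phi(\eta)>0$.
\end{enumerate}
Consequently, $\cU(M)\subseteq\cU(M')$ if and only if $\cA(M)\subseteq\cA(M')$. Moreover, universality of $\cU(M)$ is equivalent to $\cA=V$, and to $\kappa(\cU(M))=\infty$.
\end{prop}

In particular, $\cU_k$ is universal exactly when $k\ge n-1$, and $\kappa$ does not depend on $\sigma$.

\subsection{Sufficient Dataset Sizes}\label{sec:suff}

\begin{theorem}\label{th:sufficient}
\leavevmode
\begin{enumerate}
\item[(i)] If $|Y|=\ell$ and $\cU(M)$ is not universal, then $\kappa(\cU(M))\le2^\ell$.
\item[(ii)] Let $G\le S_n$ permute the entries of $V=(\R^d)^n$, and let $\Gamma=\{0,e_1,2e_1,\dots,(2n-2)e_1\}^n$. For any $G$-sets $Y$ and $Y'$,
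\[
\cU(Y)\subseteq\cU(Y')\quad\Longleftrightarrow\quad\cU(Y)|_\Gamma\subseteq\cU(Y')|_\Gamma .
\]
\end{enumerate}
\end{theorem}

For $G=S_n$, the grid $\Gamma$ has $\binom{3n-2}{n}<(27/4)^n$ orbits. Both bounds in the theorem are exponential, and we will see that both have to be.

\subsection{Necessary Dataset Sizes}\label{sec:lower}

We now state the central result.

\begin{theorem}\label{th:main}
Let $1\le k\le n-2$. The number $\kappa(n,k)$ does not depend on the feature dimension $d$, and the following hold.
\begin{enumerate}
\item[(a)] If $n\ge2k+2$, then $\kappa(n,k)=k+2$.
\item[(b)] For each fixed $\alpha\in(0,1)$, as $n\to\infty$,
\[
\kappa(n,\lfloor\alpha n\rfloor)=\Theta_\alpha\big(n^{2\lceil\alpha/(1-\alpha)\rceil-1}\big).
\]
\item[(c)] If $n-k\to\infty$ and $n-k=o(n)$, then $\kappa(n,k)=(n-k)^{(2+o(1))\,n/(n-k)}$.
\item[(d)] If $n-k$ is bounded, then $\kappa(n,k)=2^{\Theta(n)}$. In particular,
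\[
2^{n-1}\le\kappa(n,n-2)\le\binom{3n-2}{n}.
\]
\end{enumerate}
\end{theorem}

By (d), the distinct classes $\cU_{n-2}$ and $\cU_{n-1}$ are $N$-equivalent for all $N<2^{n-1}$. Together with Theorem~\ref{th:sufficient}(ii), this answers Question~\ref{q:main} for permutation symmetry.

\begin{corollary}\label{cor:answer}
Let $n\ge3$, and consider the classes $\cU(Y)$ for $S_n$ acting on $(\R^d)^n$. The least $N$ for which $N$-equivalence implies equality lies between $2^{n-1}$ and $\binom{3n-2}{n}$. So does the largest finite value of $\kappa(\cU(Y))$.
\end{corollary}

To prove Theorem~\ref{th:main}, we turn it into a question about polynomials. Define integers $s$, $q$ and $\mu$ by
\begin{equation}\label{eq:sq}
s=n-k-1,\qquad n=qs+\mu,\qquad 1\le\mu\le s .
\end{equation}
Then $q\ge1$, and $q=1$ exactly when $n\ge2k+2$. Let $S$ be a dataset with nonzero weights, whose entries lie in a finite \emph{alphabet} $\Sigma\subset\R^d$. Introduce a variable $u_a$ for each letter $a\in\Sigma$, and put
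\[
P(u)=\sum_{x\in S}c_x\,u_{x_1}\cdots u_{x_n},\qquad \gamma(t)=\big(e^{\langle t,a\rangle}\big)_{a\in\Sigma}\quad(t\in\R^d).
\]
The form $P$ has degree $n$ and exactly $|S|$ terms. Every nonzero real form of degree $n$ arises in this way.

\begin{lemma}\label{lem:dictionary}
The following are equivalent:
\begin{enumerate}
\item[(i)] $(S,c)$ is a ghost of $\cU_k$;
\item[(ii)] $D_{\gamma(t)}^{s+1}P=0$ for all $t$;
\item[(iii)] $P$ vanishes to order $k+1$ at $\gamma(t)$ for all $t$.
\end{enumerate}
\end{lemma}

Condition (ii) forces $P$ to vanish to order $n-ps$ at every linear combination of $p$ points $\gamma(t)$. The property of these combinations that we use is the following.

\begin{definition}[Nondegenerate Points]
Let $K\supseteq\CC$ be an algebraically closed field. A point $U\in(K^\times)^N$ is \emph{$r$-nondegenerate} if the monomials $U^{\beta_1},\dots,U^{\beta_h}$ are algebraically independent over $\CC$ whenever $h<r$ and $\beta_1,\dots,\beta_h\in\Z^N$ are linearly independent.
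\end{definition}

In geometric terms, $U$ is the generic point of a subvariety of $(\CC^\times)^N$ that has dense image in every quotient torus of dimension less than $r$.

\begin{theorem}\label{th:sparse}
Let $r\ge2$ and $m\ge1$. Suppose that a nonzero polynomial $P\in\CC[u_1,\dots,u_N]$ of degree at most $n$ vanishes to order $m$ at an $r$-nondegenerate point. Then $P$ has at least
\[
\Big(\frac{m^2}{16\,r^2n}\Big)^{r}
\]
terms.
\end{theorem}

The bound does not involve $N$. This matters because a ghost may use an alphabet of any size. For Theorem~\ref{th:main}(b), we apply it with $r=2p-1$ and $m=n-ps$.

\section{The Landscape of Ghosts}

\subsection{Examples of Small and Large Ghosts}\label{sec:examples}

The upper bounds in Theorem~\ref{th:main} all come from one construction.

\begin{prop}\label{prop:hankel}
For $1\le k\le n-2$, the class $\cU_k$ has a ghost over an alphabet of $2q+1$ letters, of size at most $\binom{n+2q}{2q}$. Its size is exactly $k+2$ if $q=1$, and at most $(\mu+1)(2\mu+1)(n+1)^{2q-3}$ if $q\ge2$.
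\end{prop}

\begin{proof}
Take the letters $0,1,\dots,2q$, viewed as multiples of $e_1$. Let $\Delta_m=\det(u_{i+j})_{0\le i,j<m}$ and
\[
P=\Delta_{q+1}^{\,\mu}\,\Delta_q^{\,s-\mu}.
\]
At $u=\gamma(t)$ the matrix $(u_{i+j})$ has rank one. A derivative of $\Delta_m$ of order at most $m-2$ is a combination of minors of size at least two, so $\Delta_m$ vanishes to order $m-1$ there. Hence $P$ has degree $qs+\mu=n$ and vanishes to order $n-s=k+1$. By Lemma~\ref{lem:dictionary}, it defines a ghost.

There are $\binom{n+2q}{2q}$ monomials of degree $n$ in $2q+1$ variables. If $q=1$, then $P=u_0^{s-\mu}(u_0u_2-u_1^2)^\mu$ has $\mu+1=k+2$ terms. Let $q\ge2$. All monomials of $P$ have the same degree and the same sum of indices, so each is determined by the exponents of $u_2,\dots,u_{2q}$. The exponent of $u_{2q}$ is at most $\mu$, that of $u_{2q-1}$ is at most $2\mu$, and the others are at most $n$.
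\end{proof}

\textbf{Three inputs for PointNet.}
Identity~\eqref{eq:three} is the ghost with $P=u_1^{n-4}(u_0u_2-u_1^2)^2$. Its left side equals $1$ for the target $x_1\cdots x_n$. So every shallow PointNet misses this target by at least $1/4$ on one of three fixed inputs.

\medskip\noindent\textbf{Small ghosts for small hidden layers.}
Let $n\ge2k+2$, and suppose that every orbit of the $S_n$-set $Y$ has fewer than $\binom{n}{k+1}$ elements. Then so does the orbit of every vector in the weight set. If no entry of $\xi$ is repeated more than $s$ times, its stabilizer has order at most $s!\,(n-s)!$, and its orbit has at least $\binom{n}{k+1}$ elements. Hence the weight set lies in $\cA_k$, and $\kappa(\cU(Y))\le k+2$. For $S_n$, hidden layers of polynomial size therefore fail on datasets of bounded size.

\medskip\noindent\textbf{Large ghosts for convolutions.}
Cyclic symmetry behaves differently. Here $n$ neurons per channel suffice for an exponential gap, so Theorem~\ref{th:sufficient}(i) is sharp up to a factor $\ell$.

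\begin{prop}\label{prop:cnn}
Convolutional networks with filter width $n-1$ are not universal, and
\[
2^n/n\le\kappa(\cU(C^{n-1}))\le(1+o(1))\,2^n/n .
\]
\end{prop}

\begin{proof}
The weight set is the union of the coordinate hyperplanes. The invariant function $\prod_i(e^{\xi_i}-1)$ vanishes on it. This gives a ghost with one input for each of the $(1+o(1))2^n/n$ binary necklaces.

Conversely, let $\Phi\ne0$ be an exponential polynomial that vanishes on all coordinate hyperplanes. Write $\Phi=\sum_ae^{a\xi_n}\Phi_a(\xi_1,\dots,\xi_{n-1})$. Each $\Phi_a$ vanishes on the coordinate hyperplanes of $\R^{n-1}$. Since $\sum_a\Phi_a=0$, at least two of them are nonzero. By induction, $\Phi$ involves at least $2^n$ exponentials. Each orbit accounts for at most $n$ of them.
\end{proof}

\subsection{Alphabets and Separation-Constrained Universality}

The ghost of Proposition~\ref{prop:hankel} uses as few letters as possible.

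\begin{prop}\label{prop:alphabet}
For $1\le k\le n-2$, the class $\cU_k$ fits every dataset over an alphabet of at most $2q$ letters.
\end{prop}

For $k=n-2$ we have $2q=2n-2$. So the $2n-1$ letters in Theorem~\ref{th:sufficient}(ii) cannot be replaced by any smaller alphabet.

It remains to ask when a class loses nothing beyond what separation forces. Theorem~18 of~\cite{source} shows that $\cU(G/H)$ is separation-constrained universal if $H$ is normal, and Remark~19 there observes that non-normal subgroups can also have this property. For invariant outputs, they never produce a new class.

\begin{theorem}\label{th:normal}
The class $\cU(M)$ is separation-constrained universal if and only if $\cA(M)$ is a linear subspace. For a full layer space, this holds if and only if $\cU(M)=\cU(G/H)$ for some normal subgroup $H$ of $G$.
\end{theorem}

\section{Limitations}

Our results concern invariant networks with one hidden layer and an affine readout. Like separation power, $\kappa$ is a worst-case quantity, and it says nothing about the width or the weights needed to fit a given dataset. Tensor orders above $n/2$ are of theoretical interest only, although Proposition~\ref{prop:cnn} shows that exponential gaps also occur with small layers. The constants in Theorem~\ref{th:main}(b) deteriorate as $\alpha$ approaches a jump from above. We do not determine the base of the exponential in Theorem~\ref{th:main}(d).

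\section{Conclusions}

Separation and universality are the two ends of a scale indexed by the number of inputs examined together. We located set networks of every order on this scale. The smallest dataset that they cannot fit grows through the odd powers of $n$ and becomes exponential just before the networks become universal. In particular, agreement on all datasets of subexponential size does not imply equal approximation power, while one exponential grid always decides it.

Two questions remain. By Lemma~\ref{lem:product} and Fekete's lemma, $\kappa(n,n-2)^{1/n}$ converges to a limit in $[2,27/4]$, whose value we do not know. We also do not know the growth of $\kappa(n,k)$ in the windows just after each jump.

\appendix

\section{On Commutative and Differential Algebra}

We use three standard facts. The first is the Jacobian criterion. For fields $L\subseteq K$ of characteristic zero, elements $w_1,\dots,w_h\in K$ are algebraically independent over $L$ if and only if $dw_1,\dots,dw_h$ are linearly independent in the space $\Omega_{K/L}$ of K\"ahler differentials. The dual of this space consists of the $L$-linear derivations of $K$.

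\begin{lemma}[Macaulay's bound]\label{lem:macaulay}
Let $K$ be algebraically closed, and let $J\subseteq K[\lambda_1,\dots,\lambda_N]$ be generated by forms of degree between $1$ and $\delta$. If $J$ has no zero in $K^N\setminus\{0\}$, then $J$ contains every form of degree greater than $N(\delta-1)$.
\end{lemma}

\begin{proof}
The forms of degree $\delta$ in $J$ have no common nontrivial zero, so $N$ general ones are a regular sequence. The quotient by that sequence has Hilbert series $(1+t+\dots+t^{\delta-1})^N$.
\end{proof}

\begin{lemma}[{Ax~\cite{ax}; Rosenlicht~\cite[Proposition~4]{rosenlicht}}]\label{lem:ax}
Let $L\subseteq K$ be fields of characteristic zero. Let $w_1,\dots,w_h\in K^\times$, and let $\omega_1,\dots,\omega_h\in L$ be linearly independent over $\mathbb{Q}$. If $\sum_i\omega_i\,dw_i/w_i=0$ in $\Omega_{K/L}$, then every $w_i$ is algebraic over $L$.
\end{lemma}

\section{On Sparse Polynomials of High Multiplicity}

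We first prove a version of Theorem~\ref{th:sparse} that depends on the number of variables.

\begin{lemma}\label{lem:few}
Let $r\ge2$ and $m\ge1$, and put $\delta=\lceil m/N\rceil$. A nonzero $P\in\CC[u_1,\dots,u_N]$ that vanishes to order $m$ at an $r$-nondegenerate point $U\in(K^\times)^N$ has at least $\binom{\delta+r}{r}$ terms.
\end{lemma}

\begin{proof}
Write $P=\sum_{\nu\in T}p_\nu u^\nu$ with all $p_\nu\ne0$, and suppose that $|T|<\binom{\delta+r}{r}$. Let $J\subseteq K[\lambda_1,\dots,\lambda_N]$ be the ideal generated by two families of forms:
\begin{itemize}
\item the top-degree parts $Q^+$ of the nonzero $Q\in\CC[\lambda]$ of degree at most $\delta$ that vanish on $T$;
\item the linear forms $l_\theta=\sum_a(\theta U_a/U_a)\,\lambda_a$, where $\theta$ is a $\CC$-linear derivation of $K$.
\end{itemize}

\emph{Step 1: $J$ has a nontrivial zero.}
Define a $K$-linear functional on $K[\lambda]$ by
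\[
\cL(Q)=\sum_{\nu\in T}p_\nu\,U^\nu\,Q(\nu).
\]
This is the value at $U$ of $Q(u_1\partial_1,\dots,u_N\partial_N)P$, so $\cL(Q)=0$ when $\deg Q<m$. On the other hand $\cL\neq0$, because some polynomial vanishes at all but one point of $T$. Let $m'\ge m$ be the least degree of a monomial on which $\cL$ is nonzero.

We claim that $\cL$ vanishes on all forms of degree $m'$ in $J$. If $R$ is a monomial with $\deg(Q^+R)=m'$, then $Q^+R-QR$ has smaller degree, so $\cL(Q^+R)=\cL(QR)=0$. If $R$ is a monomial of degree $m'-1$, then the identity $\theta(U^\nu)=U^\nu l_\theta(\nu)$ gives $\cL(l_\theta R)=\theta(\cL(R))=0$. This proves the claim.

So $J$ misses a form of degree $m'\ge m>N(\delta-1)$. By Lemma~\ref{lem:macaulay}, it has a zero $\zeta\in K^N\setminus\{0\}$. After scaling and reordering, assume that $\zeta_1=1$.

\emph{Step 2: the field $L=\CC(\zeta_1,\dots,\zeta_N)$ has transcendence degree at most $r-2$.}
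Choose any $r-1$ indices other than $1$. (If there are not that many, there is nothing to prove.) The polynomials of degree at most $\delta$ in $\lambda_1$ and the chosen variables form a space of dimension $\binom{\delta+r}{r}>|T|$. So a nonzero one, $Q$, vanishes on $T$. Then $Q^+(\zeta)=0$. As $Q^+$ is homogeneous, it remains a nonzero polynomial after setting $\lambda_1=1$. Hence the chosen $r-1$ coordinates of $\zeta$ are algebraically dependent over $\CC$.

\emph{Step 3: $L$ has transcendence degree at least $r-1$.}
Let $\omega_1,\dots,\omega_h\in L$ be a $\Z$-basis of the additive group generated by the coordinates of $\zeta$. Write $\zeta=\sum_i\omega_i\beta_i$ with $\beta_i\in\Z^N$. The rows of the matrix $(\beta_1,\dots,\beta_h)$ generate $\Z^h$, so its columns are linearly independent. Put $w_i=U^{\beta_i}$. Since $l_\theta(\zeta)=0$ for every $\theta$,
\begin{equation}\label{eq:log}
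\sum_{i=1}^h\omega_i\frac{dw_i}{w_i}=\sum_{a=1}^N\zeta_a\frac{dU_a}{U_a}=0\qquad\text{in }\Omega_{K/\CC}.
\end{equation}
Thus $w_1,\dots,w_h$ are algebraically dependent over $\CC$. Nondegeneracy gives $h\ge r$, and it also shows that $w_1,\dots,w_{r-1}$ are algebraically independent over $\CC$. Relation~\eqref{eq:log} persists in $\Omega_{K/L}$, so these elements are algebraic over $L$ by Lemma~\ref{lem:ax}. This proves Step~3, which contradicts Step~2.
\end{proof}

We now remove the dependence on $N$. When there are many variables, half of the terms can be discarded at a small cost in multiplicity.

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
Fix $n$ and $r$, and use induction on the number of terms, for all $m$ and $N$ at once. Since $P\neq0$, we have $m\le n$. So the bound is less than $1$ if $m<4r$. Assume $m\ge4r$, and put $t=\lfloor m/(4r)\rfloor\ge m/(8r)$.

Dividing $P$ by a monomial factor does not change its order at $U$, and deleting coordinates of $U$ preserves nondegeneracy. We may therefore assume that each variable has at least two different exponents among the terms of $P$.

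If $N<2n/t$, then $N<16rn/m$, and Lemma~\ref{lem:few} gives at least
\[
\binom{\delta+r}{r}\ge\Big(\frac{m}{Nr}\Big)^r\ge\Big(\frac{m^2}{16r^2n}\Big)^r
\]
terms.

Suppose instead that $N\ge2n/t$. Each term has at most $n/t$ exponents that are $t$ or larger. So some variable $u_a$ has exponent at least $t$ in at most half of the terms. If there is such a term, put $P'=\partial_a^tP$. Otherwise, let $v<t$ be a least frequent exponent of $u_a$ among those that occur, and put
\[
P'=\prod_{0\le j<t,\ j\ne v}(u_a\partial_a-j)\,P .
\]
This keeps exactly the terms in which $u_a$ has exponent $v$. In both cases $P'$ is nonzero, has degree at most $n$, has at most half as many terms as $P$, and vanishes to order $m-t$ at $U$. By induction and Bernoulli's inequality, the number of terms of $P$ is at least
\[
2\Big(\frac{(m-t)^2}{16r^2n}\Big)^r\ge2\Big(1-\frac1{4r}\Big)^{2r}\Big(\frac{m^2}{16r^2n}\Big)^r\ge\Big(\frac{m^2}{16r^2n}\Big)^r.\qedhere
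\]
\end{proof}

The next lemma supplies the nondegenerate points. Its proof reduces to the classical fact that secant varieties of curves have the expected dimension.

\begin{lemma}\label{lem:nondeg}
Let $\Sigma\subset\Z$ be finite, let $p\ge1$, and let $b_j,z_j$ for $1\le j<p$ be indeterminates. Over the algebraic closure of $\CC(b,z)$, the point $U^{(p)}$ with coordinates
\[
U_a=1+\sum_{j=1}^{p-1}b_jz_j^a\qquad(a\in\Sigma)
\]
is $(2p-1)$-nondegenerate.
\end{lemma}

\begin{proof}
Let $\beta_1,\dots,\beta_h\in\Z^\Sigma$ be linearly independent, with $h\le2p-2$. By the Jacobian criterion, it suffices to show that the $h\times(2p-2)$ matrix with entries
\[
\frac{\partial\log U^{\beta_i}}{\partial b_j}=\sum_a\frac{\beta_{ia}z_j^a}{U_a},\qquad
\frac1{b_j}\frac{\partial\log U^{\beta_i}}{\partial z_j}=\sum_a\frac{a\beta_{ia}z_j^{a-1}}{U_a}
\]
has rank $h$. At $b=0$ these entries become $f_i(z_j)$ and $f_i'(z_j)$, where $f_i(z)=\sum_a\beta_{ia}z^a$. The $f_i$ span an $h$-dimensional space of Laurent polynomials.

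Consider any space $W$ of Laurent polynomials. If $\dim W\ge2$, two independent members have a nonzero Wronskian. So for some $z\in\CC^\times$, the conditions $f(z)=f'(z)=0$ lower the dimension of $W$ by two. If $\dim W=1$, they lower it to zero for some $z$. We can thus choose $z_1,\dots,z_{p-1}$ one at a time so that no nontrivial combination of the $f_i$ has a double zero at all of them. For this choice, the rows of the matrix are independent.
\end{proof}

\section{Proofs and Auxiliary Results}

\subsection{Arbitrary Finite Groups}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
Biases and readout weights are constant on each orbit of $Y$, and are otherwise arbitrary. Also $\phi^\top e_{gy}=g\phi^\top e_y$. Hence the shallow networks are exactly the linear combinations of constants and of the functions
\[
x\mapsto\sum_{g\in G}\sigma(\langle g\xi,x\rangle+b),\qquad\xi\in\cA,\ b\in\R .
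\]
The functions $t\mapsto\sigma(at+b)$ span a dense subspace of $\cC(\R)$~\cite{leshno}, and so do the functions $t\mapsto e^{at}$. As $\cA$ is closed under scaling, both $\cU(M)$ and the closed span in (i) equal the closed span of all functions $\sum_gf(\langle g\xi,\cdot\rangle)$ with $f\in\cC(\R)$ and $\xi\in\cA$. This proves (i), and (ii) follows.

For (iii), choose $v_y\in L_y^\perp$ with $\langle v_y,\eta\rangle\ne0$ for each $y$, and put
\[
\Phi(\xi)=\sum_{g\in G}\prod_{y\in Y}\big(e^{\langle v_y,g\xi\rangle}-1\big)^2 .
\]
This invariant exponential polynomial is nonnegative, vanishes on $\cA$, and is positive at $\eta$.

By (i) and (iii), $E(\cdot,\eta)\in\cU(M)$ if and only if $\eta\in\cA$. This gives the criterion for inclusion. If $\cA=V$, the class is universal, because exponentials span a dense subspace of $\cC(V)$ and we may average over $G$. A universal class has no ghost. If $\cA\ne V$, there is a ghost by (iii).
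\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sufficient}]
(i) Each $L_y$ is a proper subspace, so we can choose nonzero vectors $v_y\in L_y^\perp$. Let $x_0$ have pairwise distinct coordinates, and expand
\[
\Psi(\xi)=e^{\langle x_0,\xi\rangle}\prod_{y\in Y}\big(e^{\varepsilon\langle v_y,\xi\rangle}-1\big)=\sum_{x\in S}c_xe^{\langle x,\xi\rangle},\qquad c_x\ne0 .
\]
Then $1\le|S|\le2^\ell$. For small $\varepsilon>0$, the coordinates of all points of $S$ are in the same strict order, so these points lie in distinct orbits. The transform of $(S,c)$ is $\sum_g\Psi(g\xi)$, which vanishes on $\cA$.

(ii) Only the implication from right to left needs proof. Let $\cA$ and $\cA'$ be the two weight sets, and suppose that $\cU(Y)\not\subseteq\cU(Y')$. Then there is some $\eta\in\cA\setminus\cA'$. Whether a subgroup fixes $\eta$ depends only on which of its entries are equal, so we may assume that all $\eta_i\in\R e_1$. Put
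\[
R(\xi)=\prod_{i<j,\ \eta_i\ne\eta_j}\big(e^{\langle\xi_i,e_1\rangle}-e^{\langle\xi_j,e_1\rangle}\big)^2,\qquad\Phi(\xi)=\sum_{g\in G}R(g\xi).
\]
If $R(\xi)\ne0$, then $\xi_i=\xi_j$ implies $\eta_i=\eta_j$. Every subgroup that fixes $\xi$ then fixes $\eta$, so $\xi\notin\cA'$. Thus $\Phi$ vanishes on $\cA'$, while $\Phi(\eta)>0$. It has degree at most $2n-2$ in each $e^{\langle\xi_i,e_1\rangle}$. It is therefore the transform of a ghost of $\cU(Y')$ contained in $\Gamma$. This ghost does not annihilate $E(\cdot,\eta)\in\cU(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:normal}]
Expanding the two sums gives
\begin{equation}\label{eq:mult}
E(x,\xi)\,E(x,\xi')=\sum_{g\in G}E(x,\xi+g\xi').
\end{equation}
Suppose that $\cU(M)$ is separation-constrained universal. It is then closed under products. Let $\xi,\xi'\in\cA$, and assume that $\eta=\xi+\xi'\notin\cA$. Applying the ghost of Proposition~\ref{prop:char}(iii) to~\eqref{eq:mult} gives $0=\sum_g\Phi(\xi+g\xi')\ge\Phi(\eta)>0$, a contradiction. So $\cA$ is closed under addition and is a subspace.

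Conversely, if $\cA$ is a subspace, then by~\eqref{eq:mult} the functions $E(\cdot,\xi)$ with $\xi\in\cA$ span an algebra containing the constants. By the Stone--Weierstrass theorem, its closure is separation-constrained universal.

Now let the layer space be full. A real vector space is not a finite union of proper subspaces. So if $\cA$ is a subspace, then $\cA=V^{G_y}$ for some $y$. Since $\cA$ is $G$-stable, it is fixed pointwise by every conjugate of $G_y$. Hence $\cA=V^H$, where $H$ is the normal closure of $G_y$. For any normal $H$, the weight set of $G/H$ is the subspace $V^H$. Proposition~\ref{prop:char} now gives both directions of the last claim.
\end{proof}

\subsection{The Symmetric Group}

In this subsection $1\le k\le n-2$, and $s$, $q$ and $\mu$ are as in~\eqref{eq:sq}.

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
By the product rule, the transform of $(S,c)$ is $\Phi(\xi)=D_{\gamma(\xi_1)}\cdots D_{\gamma(\xi_n)}P$. By Proposition~\ref{prop:char} and Example~\ref{ex:sets}, statement (i) says that
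\[
D_{\gamma(\xi_1)}\cdots D_{\gamma(\xi_k)}D_{\gamma(t)}^{s+1}P=0\qquad\text{for all }\xi_1,\dots,\xi_k,t .
\]
The vectors $\gamma(t)$ span $\R^\Sigma$, and $D_{\gamma(t)}^{s+1}P$ is a form of degree $k$. So (i) is equivalent to (ii).

For $|\beta|=k$, the form $\partial^\beta P$ has degree $s+1$, so $\partial^\beta D_{\gamma(t)}^{s+1}P=(s+1)!\,(\partial^\beta P)(\gamma(t))$. Thus (ii) says that all derivatives of order $k$ vanish at $\gamma(t)$. By Euler's identity, the derivatives of lower order then vanish too. So (ii) is equivalent to (iii).
\end{proof}

Call a ghost \emph{normalized} if $d=1$, its alphabet lies in $\Z$, and all its inputs have the same sum of entries.

\begin{lemma}\label{lem:normalize}
For every ghost of $\cU_k$, there is a normalized ghost with no more inputs and no more letters. The number $\kappa(n,k)$ does not depend on $d$.
\end{lemma}

\begin{proof}
Write $P=\sum_wP_w$, where $P_w$ collects the inputs with $x_1+\dots+x_n=w$. With $\odot$ denoting the coordinatewise product,
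\[
P(\gamma(t)\odot u)=\sum_we^{\langle t,w\rangle}P_w(u).
\]
By Lemma~\ref{lem:dictionary}(iii) and the independence of exponentials, $P$ defines a ghost if and only if every $P_w$ vanishes to order $k+1$ at $\one=(1,\dots,1)$.

Keep one nonzero $P_w$. The additive group generated by $\Sigma$ is free of finite rank, so it has a homomorphism to $\Z$ that is injective on $\Sigma$. Renaming the letters by this map only renames the variables of $P_w$, and all inputs still have a common sum. By the criterion above, the result is a normalized ghost. In the same way, the map $a\mapsto ae_1$ turns a normalized ghost into a ghost in any dimension.
\end{proof}

We now prove three lower bounds.

\begin{lemma}\label{lem:derivatives}
We have $\kappa(n,k)\ge(\mu+1)(s+1)^{q-1}\ge k+2$.
\end{lemma}

\begin{proof}
Take a normalized ghost $(S,c)$, and let $F(y)=P\big((e^{y_a})_{a\in\Sigma}\big)$. All derivatives of $F$ lie in the span of $|S|$ exponentials.

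Let $H$ be the nonzero homogeneous part of least degree in the Taylor series of $F$ at $0$. It is also the part of least degree in $P(\one+y)$. Hence its degree $m$ is at least $k+1=(q-1)s+\mu$, and $H=D_{\one}^{n-m}P/(n-m)!$. By Lemma~\ref{lem:dictionary}(ii), $D_{\gamma(t)}^{s+1}H=0$ for all $t$.

Let $y^\nu$ be the leading monomial of $H$ in the lexicographic order in which larger letters come first. We claim that $\nu_a\le s$ for each letter $a$. Put $R=\prod_{a'>a}\partial_{a'}^{\nu_{a'}}H$. By the choice of $\nu$, this polynomial involves only the variables $y_{a'}$ with $a'\le a$, and it has degree $\nu_a$ in $y_a$. It satisfies
\[
\Big(\sum_{a'\le a}e^{t(a'-a)}\partial_{a'}\Big)^{s+1}R=0 .
\]
Letting $t\to\infty$ gives $\partial_a^{s+1}R=0$, which proves the claim.

For $\beta\le\nu$ coordinatewise, the lowest homogeneous part of $\partial^\beta F$ is $\partial^\beta H$, whose leading monomial is $y^{\nu-\beta}$. These monomials are distinct, so the functions $\partial^\beta F$ are linearly independent. Therefore $|S|\ge\prod_a(\nu_a+1)$.

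This product decreases when an exponent is lowered, and also when a unit is moved from one exponent to another that is at least as large. Subject to $\nu_a\le s$ and $\sum_a\nu_a\ge(q-1)s+\mu$, it is thus least at $(s,\dots,s,\mu,0,\dots,0)$. This gives the first inequality. The second follows from $(\mu+1)(s+1)^{q-1}\ge1+\mu+(q-1)s$.
\end{proof}

\begin{lemma}\label{lem:secant}
Let $p\ge1$ and $ps<n$. The polynomial of a normalized ghost vanishes to order $n-ps$ at $U^{(p)}$. If $p\ge2$, then
\[
\kappa(n,k)\ge\Big(\frac{(n-ps)^2}{16\,(2p-1)^2\,n}\Big)^{2p-1}.
\]
\end{lemma}

\begin{proof}
Let $v=\gamma(0)+\sum_{j=1}^{p-1}b_j\gamma(t_j)$ with real $b_j$ and $t_j$. If $|\beta|<n-ps$, then $\partial^\beta P$ is a form of degree $m>ps$, and $m!\,(\partial^\beta P)(v)=D_v^m\partial^\beta P$. Expand $D_v^m$ in the $p$ operators $D_{\gamma(0)},D_{\gamma(t_1)},\dots,D_{\gamma(t_{p-1})}$. Each term contains one of them at least $s+1$ times, so it annihilates $P$ by Lemma~\ref{lem:dictionary}(ii).

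The rational function $(\partial^\beta P)(U^{(p)})$ thus vanishes for all real $b_j$ and all $z_j=e^{t_j}>0$. Hence it is zero. The bound now follows from Lemmas~\ref{lem:normalize} and~\ref{lem:nondeg} and Theorem~\ref{th:sparse}.
\end{proof}

For fixed $s\ge1$ and $n\ge s+2$, write $\kappa_s(n)=\kappa(n,n-s-1)$.

\begin{lemma}\label{lem:product}
For $n_1,n_2\ge s+2$, we have $\kappa_s(n_1+n_2)\ge\kappa_s(n_1)\,\kappa_s(n_2)$.
\end{lemma}

\begin{proof}
Let $d=1$, and let $\Phi$ be the transform of a smallest ghost for $n=n_1+n_2$. It vanishes whenever $s+1$ coordinates are equal. Split the variables as $\xi=(\xi',\xi'')\in\R^{n_1}\times\R^{n_2}$. Among the exponentials $e^{\langle x,\xi\rangle}$ in $\Phi$, let $w$ be the largest value of $x_1+\dots+x_{n_1}$, and let $\Psi\neq0$ be the sum of the terms that attain it. Then
\[
\Psi(\xi',\xi'')=\lim_{\tau\to\infty}e^{-\tau w}\,\Phi(\xi'+\tau\one,\xi'').
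\]
So $\Psi$ vanishes whenever $s+1$ coordinates in the same block are equal. It is symmetric in each block, so
\[
\Psi=\sum_{x',x''}B(x',x'')\,E(x',\xi')\,E(x'',\xi''),
\]
where $x'$ and $x''$ range over multisets of sizes $n_1$ and $n_2$.

By the linear independence of orbit sums, each nonzero column of the matrix $B$ is a ghost for $n_1$, and each nonzero row is a ghost for $n_2$. Hence $B$ has at least $\kappa_s(n_1)$ nonzero rows, each with at least $\kappa_s(n_2)$ nonzero entries.

If $B(x',x'')\ne0$, then the multiset $x'\cup x''$ belongs to the original ghost. Since $\Phi$ is symmetric and $w$ is maximal, $x'$ consists of its $n_1$ largest entries. So distinct nonzero entries of $B$ give distinct inputs of that ghost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Independence of $d$ is part of Lemma~\ref{lem:normalize}.

(a) Here $q=1$, and the bounds of Proposition~\ref{prop:hankel} and Lemma~\ref{lem:derivatives} agree.

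(b) Put $p=\lceil\alpha/(1-\alpha)\rceil$, so that $p(1-\alpha)<1\le(p+1)(1-\alpha)$. For $k=\lfloor\alpha n\rfloor$ we have $s<(1-\alpha)n\le s+1$. Therefore
\[
n-ps\ge\big(1-p(1-\alpha)\big)n\qquad\text{and}\qquad n\le(p+1)s+p+1 .
\]
The first inequality and Lemma~\ref{lem:secant} give $\kappa=\Omega_\alpha(n^{2p-1})$ when $p\ge2$. When $p=1$, we use $\kappa\ge k+2$. For large $n$, the two inequalities show that either $q=p$, or else $q=p+1$ and $\mu\le p+1$. In both cases Proposition~\ref{prop:hankel} gives $\kappa=O_\alpha(n^{2p-1})$.

(c) Since $q\le n/s$ and $n\le2qs$, Proposition~\ref{prop:hankel} gives
\[
\kappa\le\binom{n+2q}{2q}\le\big(e(s+1)\big)^{2q},\qquad\text{so}\qquad\log\kappa\le(2+o(1))\,\frac ns\log s .
\]
For the lower bound, fix $p\ge2$. For large $n$, write $n$ as a sum of $\lfloor n/((p+1)s)\rfloor$ integers $n'$, each between $(p+1)s$ and $2(p+1)s$. For each of them, Lemma~\ref{lem:secant} gives
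\[
\kappa_s(n')\ge\Big(\frac{s}{32\,(2p-1)^2(p+1)}\Big)^{2p-1}.
\]
As $s\to\infty$ and $n/s\to\infty$, Lemma~\ref{lem:product} yields
\[
\log\kappa\ge\Big(\frac{2p-1}{p+1}-o(1)\Big)\frac ns\log s .
\]
Since $p$ is arbitrary and $s\sim n-k$, the claim follows.

(d) Lemma~\ref{lem:derivatives} gives $\kappa\ge2^q\ge2^{n/s-1}$, and Proposition~\ref{prop:hankel} gives $\kappa\le\binom{n+2q}{2q}\le2^{3n}$. For $k=n-2$ we have $s=\mu=1$ and $q=n-1$, which gives the explicit bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alphabet}]
Suppose not. By Lemma~\ref{lem:normalize}, there is a normalized ghost with $|\Sigma|\le2q$. The differences between exponent vectors of its polynomial $P$ lie in the lattice
\[
\Big\{\beta\in\Z^\Sigma\ \Big|\ \sum_a\beta_a=\sum_aa\beta_a=0\Big\},
\]
whose rank $h$ is at most $2q-2$. Let $\beta_1,\dots,\beta_h$ be a basis of this lattice. Then $P$ is a monomial times a nonzero Laurent polynomial in $u^{\beta_1},\dots,u^{\beta_h}$. By Lemma~\ref{lem:nondeg}, $P(U^{(q)})\ne0$. This contradicts Lemma~\ref{lem:secant}, because $n-qs=\mu\ge1$.
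\end{proof}

\end{document}
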